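# GAUSSIAN COMPARISON AND WEAK CONVERGENCE FOR EMPIRICAL PROCESSES OF STRONGLY MIXING ARRAYS

Claude

*Autonomous unpublished manuscript*

Suppose each row of an $\alpha_N$-mixing array on $[0,1]$ has a common continuous marginal, and that $\sum_{k\ge\varepsilon\sqrt n}\alpha_N(k)\to0$ for every $\varepsilon>0$. Then the empirical process converges weakly whenever the Gaussian process with the same covariance converges in $C[0,1]$. The full sums $\sum_k\alpha_N(k)$ may be unbounded, and the mixing condition cannot be weakened. The proof rests on a finite-sample comparison inequality, which allows bounded nonnegative weights and, at the cost of logarithms, unequal continuous marginals.

**1. Introduction.** This section fixes the notation and records a covariance lemma. Section 2 studies sums of bounded strongly mixing vectors in terms of their actual covariance. Section 3 contains the main results: a comparison of the empirical process with its Gaussian counterpart, a weak convergence theorem, and a converse.

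Let $X_1,\dots,X_n$ be row $N$ of an array of rv's on $[0,1]$, with cdfs $F_1,\dots,F_n$, where $n=n_N\to\infty$. The index $N$ is often omitted. Let $\alpha=\alpha_N$ be nonincreasing, with $\alpha(0)=1$ and $\alpha(k)=0$ for $k\ge n$. We assume throughout that

$$|P(C\cap C')-P(C)P(C')|\le\alpha(k),\qquad C\in\sigma(X_i,\ i\le j),\quad C'\in\sigma(X_i,\ i\ge j+k).\tag{1}$$

For constants $0\le c_i\le1$ put

$$U(t)=\sum_{i=1}^n c_i\big(I(X_i\le t)-F_i(t)\big),\qquad 0\le t\le1,$$

and let $G$ be the zero-mean Gaussian process with the covariance of $U$. We assume that for some continuous cdf $H$ and some $\kappa\ge1$,

$$F_i(t)-F_i(s)\le\kappa\,\big(H(t)-H(s)\big),\qquad s<t,\quad 1\le i\le n.\tag{2}$$

A common continuous marginal gives $\kappa=1$. Arbitrary continuous marginals allow $\kappa=n$, with $H=n^{-1}\sum F_i$.

Withers [17] let the mixing coefficients depend on the row in order to treat sums for which $\sum_k\alpha_N(k)\to\infty$. His theorem on strongly mixing empirical processes stops short of this case, since its condition (18) keeps $\sum_k\alpha_N(k)^{1-b}$ bounded. The obstacle is that tightness proofs estimate the variance of an increment by adding absolute values of covariances. When $\sum_k\alpha_N(k)$ is unbounded this estimate can diverge although the process converges.

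We work with the actual covariance instead. For bounded $\kappa$ we show that $n^{-1/2}U$ converges weakly to any limit of $n^{-1/2}G$ in $C[0,1]$, provided

$$\sum_{k\ge\varepsilon\sqrt n}\alpha_N(k)\to0\qquad\text{for every }\varepsilon>0.\tag{3}$$

Thus dependence at lags $o(\sqrt n)$ matters only through the covariance. Theorem 5 shows that (3) is the exact condition on $\alpha_N$ for this conclusion.

Fix an integer $q\ge1$ and cut the row into $B=\lceil n/q\rceil$ consecutive blocks of length $q$, the last possibly shorter. Let $\mathcal B_b$ be the $\sigma$-algebra of block $b$, and let $\mathcal F_b=\sigma(\mathcal B_1,\dots,\mathcal B_b)$, trivial for $b\le0$. Put $a_j=\alpha((j-1)q)$ and

$$\theta=B\sum_{j\ge2}a_j=\lceil n/q\rceil\sum_{j\ge1}\alpha(jq).\tag{4}$$

Vectors lie in a Euclidean space of arbitrary finite dimension, with norm $\|\cdot\|$. The letter $K$ denotes absolute constants.

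LEMMA 1. *Let $\xi$ be $\mathcal F_b$-measurable, and let $\eta$ be measurable with respect to the blocks from $b+j$ onward, $j\ge2$. Suppose $\|\xi\|\le A'$ and $\|\eta\|\le A$. Then*

(a) $|E\langle\xi,\eta\rangle-\langle E\xi,E\eta\rangle|\le15a_jAA'$;

(b) $E\|E(\eta\mid\mathcal F_b)-E\eta\|\le15a_jA$.

*If each $\Phi_b$ is $\mathcal B_b$-measurable and $\|\Phi_b\|\le A$, then*

(c) $E\|\sum_b(\Phi_b-E\Phi_b)\|^2\le3\sum_bE\|\Phi_b\|^2+30A^2\theta$.

PROOF. Part (a) is due to Dehling and Philipp [4]; it also follows from the scalar case and Grothendieck's inequality. For (b), take $\xi$ to be the unit vector along $E(\eta\mid\mathcal F_b)-E\eta$. For (c), use Cauchy–Schwarz on equal or adjacent blocks and (a) on the others. ∎

**2. Sums of bounded mixing vectors.** In this section $\Phi_b$ is $\mathcal B_b$-measurable, $E\Phi_b=0$ and $\|\Phi_b\|\le A$. We set $\Phi_b=0$ outside $1\le b\le B$, and $S=\sum\Phi_b$. Define

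$$R_b=E(\Phi_b\mid\mathcal F_{b-2}),\qquad Y_b=\Phi_b-R_b,\qquad M_k=\sum_{b\le k}Y_b+E(Y_{k+1}\mid\mathcal F_k).$$

Since $E(Y_b\mid\mathcal F_{b-2})=0$, we have $M_k=E(M_B\mid\mathcal F_k)$. So $M$ is a martingale with $M_0=0$.

For a vector $z$ introduce the norm

$$|z|=\max\Big(\|z\|,\ \max_b\operatorname{ess\,sup}|\langle\Phi_b,z\rangle|\Big),$$

and write

$$m_k=\langle M_k,z\rangle,\quad d_k=m_k-m_{k-1},\quad v_k=E(d_k^2\mid\mathcal F_{k-1}),\quad w_k=E\big((m_B-m_k)^2\mid\mathcal F_k\big).$$

Then $|d_k|\le6|z|$.

LEMMA 2. (a) *$E\|S-M_B\|^2\le30A^2\theta$.*

(b) *There is a rv $\Theta\ge0$, not depending on $z$, with $E\Theta\le KA^2\theta$, such that $\Theta_k=E(\Theta\mid\mathcal F_k)$ satisfies*

$$|w_k-Ew_k|\le|z|^2(64+\Theta_k)\qquad\text{for all }k\text{ and }z.\tag{5}$$

PROOF. We have $S-M_B=\sum R_b$. For $b\le b'$, Lemma 1(a) gives
$$|E\langle R_b,R_{b'}\rangle|=|E\langle R_b,\Phi_{b'}\rangle|\le15A^2a_{b'-b+2}.$$
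Summing proves (a).

Put $y_b=\langle Y_b,z\rangle$ and $y'=y_{k+1}-E(y_{k+1}\mid\mathcal F_k)$. Then $m_B-m_k=y'+\sum_{b\ge k+2}y_b$. A product of two of these terms whose indices differ by at least 2 has conditional mean zero given $\mathcal F_k$. Hence

$$w_k=E(y'^2+2y'y_{k+2}\mid\mathcal F_k)+\sum_{b\ge k+2}E(y_b^2+2y_by_{b+1}\mid\mathcal F_k).$$

The first term is at most $32|z|^2$ in absolute value. Let $\Psi_b=Y_b\otimes Y_b+2Y_b\otimes Y_{b+1}$ and

$$\Theta=\sum_b\|E(\Psi_b\mid\mathcal F_{b-2})-E\Psi_b\|,$$

using the Euclidean norm on tensors. The sum over $b\ge k+2$ differs from its mean by at most $\|z\|^2\Theta_k$. This gives (5).

Finally, $\Psi_b$ is within $KA(\|R_b\|+\|R_{b+1}\|)$ of $\Phi_b\otimes\Phi_b+2\Phi_b\otimes\Phi_{b+1}$. Apply Lemma 1(b) to this last tensor, to $\Phi_b$ and to $\Phi_{b+1}$. We obtain $E\Theta\le KA^2Ba_2\le KA^2\theta$. ∎

The next lemma says that unusually large values of nonnegative summands cannot be hidden by cancellation.

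LEMMA 3. *Let $x_b\in[0,1]$ be $\mathcal B_b$-measurable, with $Ex_b\le h/8$, where $0<h\le1$. Then*

$$\sum_bP(x_b>h)\le Kh^{-2}\Big(\operatorname{Var}\sum_bx_b+\theta\Big).$$

PROOF. Take $\Phi_b=x_b-Ex_b$, and put $r_b=E(x_b\mid\mathcal F_{b-2})$, with $x_b=0$ outside $1\le b\le B$. Dropping the nonnegative terms $x_{b-1}$ and $E(x_{b+1}\mid\mathcal F_b)$ gives

$$M_b-M_{b-2}\ge x_b-E(x_{b-1}\mid\mathcal F_{b-2})-r_b-r_{b+1}.$$

The event $\{E(x_{b-1}\mid\mathcal F_{b-2})\le h/4\}$ belongs to $\mathcal F_{b-2}$ and has probability at least $\frac12$. Its intersection with $\{x_b>h\}$ therefore has probability at least $\frac12P(x_b>h)-a_2$. By Lemma 1(b), $P(r_b>h/4)\le120a_2/h$. Hence

$$\tfrac12P(x_b>h)\le P(M_b-M_{b-2}>h/4)+241a_2/h.$$

Now sum over $b$ and apply Chebyshev's inequality, using

$$\sum_bE(M_b-M_{b-2})^2\le2EM_B^2\le4\operatorname{Var}\sum_b x_b+120\theta.\qquad∎$$

THEOREM 1. *Suppose the $\Phi_b$ are real, and that $A\to0$, $\theta\to0$ and $ES^2\to\sigma_0^2<\infty$ as $N\to\infty$. Then $S\to_{\mathcal L}N(0,\sigma_0^2)$.*

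PROOF. Apply Lemma 2 to $\Phi_b/A$ with $z=A$. Then $E(S-m_B)^2\to0$, $|d_k|\le6A$, and $v=Em_B^2\to\sigma_0^2$. By the martingale C.L.T. ([7], Corollary 3.1) it suffices to show that $E|V_B|\to0$, where $V_k=\sum_{i\le k}(v_i-Ev_i)$.

Let $g_k=\min(V_k,0)$, which is $\mathcal F_{k-1}$-measurable. Its downward steps total at most $v$, and $g_B\le0$. So $\sum|g_k-g_{k-1}|\le2v$. By convexity and summation by parts,

$$\tfrac12g_B^2\le\sum_kg_k(V_k-V_{k-1})=\sum_k(g_k-g_{k-1})(V_B-V_{k-1}).$$

Since $E(V_B-V_k\mid\mathcal F_k)=w_k-Ew_k$, (5) gives $Eg_B^2\le4vA^2(64+E\Theta)\to0$. As $EV_B=0$, we have $E|V_B|=2E|g_B|\to0$. ∎

NOTE 1. The martingale approximation goes back to Gordin [5]. For $m$-dependent rows Theorem 1 is contained in Utev [16] and Janson [8], and the use of $w_k$ to control the quadratic variation follows [8]. For strongly mixing sums see also Rio [12] and Hafouta [6]. What we need beyond these is that one rv $\Theta$ serves all directions $z$.

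For a finite set $\mathcal Z$, let $\mathcal N(\mathcal Z,\delta)$ be its covering number by balls of radius $\delta$ in the norm $|\cdot|$. Let $\Gamma$ be a zero-mean Gaussian vector with the covariance of $S$.

THEOREM 2. *There is an event $\Omega_0$ with $P(\Omega_0)\ge1-KA^2\theta$ such that, for every finite set $\mathcal Z$ containing $0$,*

$$E\Big[I(\Omega_0)\max_{z\in\mathcal Z}|\langle S,z\rangle|\Big]\le K\Big(E\max_{z\in\mathcal Z}|\langle\Gamma,z\rangle|+\int_0^\infty\log\mathcal N(\mathcal Z,\delta)\,d\delta\Big).\tag{6}$$

PROOF. We may assume $A^2\theta\le1$ and $E\Theta\le1$, since otherwise $\Omega_0=\emptyset$ will do. Let $\tau$ be the first $k$ with $\Theta_k>1$, or $B$ if there is none. Put

$$\Omega_0=\{\max_k\Theta_k\le1\}\cap\{\|S-M_B\|\le1\}.$$

Doob's inequality and Lemma 2 give the bound on $P(\Omega_0)$. On $\Omega_0$ we have $\|S-M_\tau\|\le1$.

Suppose $|z|\le1/17$, and set

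$$W_k=1+2\big(w_k-Ew_k+|z|^2(64+\Theta_k)\big).$$

By (5), $W_k\ge1$ always, and $W_k\le2$ when $\Theta_k\le1$. So on $\{k\le\tau\}$,

$$E(W_k\mid\mathcal F_{k-1})=W_{k-1}+2Ev_k-2v_k\le W_{k-1}\exp(2Ev_k-v_k).$$

Thus $W_k\exp\sum_{i\le k}(v_i-2Ev_i)$, stopped at $\tau$, is a supermartingale. It follows that

$$E\exp\sum_{i\le\tau}v_i\le2\exp(2Em_B^2).$$

Since $|d_k|\le1$, we also have $E\exp(m_\tau-\sum_{i\le\tau}v_i)\le1$. Write $\sigma(z)^2=E\langle S,z\rangle^2$. By Lemma 2(a), $Em_B^2\le2\sigma(z)^2+1$. Cauchy–Schwarz now gives

$$E\exp\big(\tfrac12\langle M_\tau,z\rangle\big)\le4\exp(2\sigma(z)^2),\qquad|z|\le1/17.$$

Rescaling $z$ and applying Markov's inequality, we get for all $z$ and $x>0$

$$P(|\langle M_\tau,z\rangle|\ge x)\le2\exp\Big(-\frac1K\min\Big(\frac{x^2}{\sigma(z)^2},\frac x{|z|}\Big)\Big).\tag{7}$$

We use two theorems from Talagrand [15]. By Theorem 2.2.23 there, (7) implies

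$$E\max_{\mathcal Z}|\langle M_\tau,z\rangle|\le K\big(\gamma_2(\mathcal Z,\sigma(\cdot))+\gamma_1(\mathcal Z,|\cdot|)\big).$$

By the majorizing measure theorem (Theorem 2.4.1), $\gamma_2(\mathcal Z,\sigma(\cdot))\le KE\max_{\mathcal Z}|\langle\Gamma,z\rangle|$. Both $\gamma_1(\mathcal Z,|\cdot|)$ and $\max_{\mathcal Z}\|z\|$ are at most $K$ times the entropy integral in (6). Since $\|S-M_\tau\|\le1$ on $\Omega_0$, (6) follows. ∎

**3. Empirical processes.** Theorem 3 is the comparison inequality, Theorem 4 gives weak convergence, and Theorem 5 is the converse. We shall use Dudley's bound ([9], Chapter 11): for a zero-mean Gaussian process, the expected supremum of the increments of $L^2$ norm at most $\delta_0$ is at most $K\int_0^{\delta_0}(\log\mathcal N(\delta))^{1/2}d\delta$. Here $\mathcal N$ is the covering number in the $L^2$ metric of the process.

THEOREM 3. *Assume (1), (2) and $0\le c_i\le1$. Let $q\ge1$ be an integer, let $\theta$ be given by (4), and put*

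$$\sigma^2=\sup_tEU(t)^2,\qquad\ell=1+\log\big(\kappa(1+\sigma/q)\big).$$

*There is an event $\Omega_0$ with $P(\Omega_0)\ge1-K\ell^2\theta$ such that, for every countable $T\subset[0,1]^2$,*

$$E\Big[I(\Omega_0)\sup_{(s,t)\in T}|U(t)-U(s)|\Big]\le K\Big(E\sup_{(s,t)\in T}|G(t)-G(s)|+q\ell\Big).\tag{8}$$

NOTE 2. The sample size enters (8) only through $\theta$ and the covariance. For independent summands, Gaussian hypotheses of this kind are used by Andersen, Giné, Ossiander and Zinn [1]. The splitting of mass in Step 1 below is a variant of Ossiander's adaptive truncation [10].

PROOF. We may assume that $\theta\le1$, that $T$ is finite, that $\kappa$ is an integer, and that some $c_i>0$. Replacing $X_i$ by $H(X_i)$, we may take $H(t)=t$. Intervals below are open on the left and closed on the right. Put

$$\nu_b=q^{-1}\sum_{i\in\text{block }b}c_i\delta_{X_i},\qquad Z=\sum_b(\nu_b-E\nu_b).$$

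Each $\nu_b$ has mass at most 1, $E\nu_b$ has density at most $\kappa$, and $U(t)=qZ(0,t]$.

*Step 1: splitting the mass.* For $k\ge0$ let $\mathcal D_k$ be the partition of $(0,1]$ into $8\kappa2^k$ equal intervals. Call $J\in\mathcal D_k$ *heavy* for block $b$ if $\nu_b(J)>2^{-k}$. The *class* of a point is the least $k$ for which its interval in $\mathcal D_k$ is heavy.

Every atom of $\nu_b$ has a class between 1 and a nonrandom $k^*$, determined by $q$ and the least positive $c_i$. Let $\nu_b^k$ be the restriction of $\nu_b$ to points of class $k$, and put

$$\nu_b^{\ge k}=\sum_{k'\ge k}\nu_b^{k'},\qquad Z^k=\sum_b(\nu_b^k-E\nu_b^k),\qquad Z^{\ge k}=\sum_{k'\ge k}Z^{k'},\qquad\mu_k=\sum_bE\nu_b^k.$$

An interval of $\mathcal D_{k-1}$ that contains a point of class at least $k$ is not heavy. Hence

$$\nu_b^{\ge k}(J)\le2^{1-k},\qquad J\in\mathcal D_{k-1}.\tag{9}$$

For $J\in\mathcal D_k$ we have $E\nu_b(J)\le2^{-k}/8$ and $\operatorname{Var}Z(J)\le4\sigma^2/q^2$. Lemma 3 therefore bounds the total mass $\bar\mu_k$ of $\mu_k$:

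$$\bar\mu_k\le\sum_{J\in\mathcal D_k}\sum_bP(\nu_b(J)>2^{-k})\le K\kappa8^k(1+\sigma/q)^2.$$

So there is an integer $p\le K\ell$ such that

$$2^p\ge8\kappa\qquad\text{and}\qquad\bar\mu_k\le2^{p+3k-1}\quad\text{for all }k.\tag{10}$$

*Step 2: an adapted grid.* Let

$$\lambda=\tfrac12\,\mathrm{Leb}+\sum_k2^{-k-1}\mu_k/\bar\mu_k,$$

omitting terms with $\bar\mu_k=0$. This measure has a positive density and mass at most 1. Let $\mathcal Q_j$ be the partition of $(0,1]$ into $2^j$ intervals of equal $\lambda$-measure. These partitions are nested. By (10),

$$\mu_k(J)\le2^{-k},\qquad J\in\mathcal Q_{p+5k}.\tag{11}$$

Let $k(j)$ be the least $k\ge1$ with $j\le p+5k$. Then

$$\nu_b^{\ge k(j)}(J)\le2^{2-k(j)},\qquad J\in\mathcal Q_j.\tag{12}$$

This is trivial if $k(j)=1$. If $k=k(j)\ge2$, then $j\ge p+5k-4$. So $J$ has length at most $2^{1-j}\le2^{1-k}/(8\kappa)$ and meets at most two intervals of $\mathcal D_{k-1}$. Thus (12) follows from (9).

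Let $\pi_jt$ be the left endpoint of the interval of $\mathcal Q_j$ containing $t$, with $\pi_j0=0$. The set $J_j(t)=(\pi_{j-1}t,\pi_jt]$ is empty or belongs to $\mathcal Q_j$. Resolving class $k$ at level $p+5k$, write

$$Z(0,t]=\tilde Z(t)+\sum_{k=1}^{k^*}\rho_k(t),\qquad\rho_k(t)=Z^k(\pi_{p+5k}t,\,t],\tag{13}$$

where

$$\tilde Z(t)=\sum_{k=1}^{k^*}Z^k(0,\pi_{p+5k}t]=\sum_{j=1}^{p+5k^*}Z^{\ge k(j)}(J_j(t)).$$

If $t\in J\in\mathcal Q_{p+5k}$, positivity gives $-\mu_k(J)\le\rho_k(t)\le Z^k(J)+\mu_k(J)$. By (11),

$$\sup_t|\rho_k(t)|\le\max_{J\in\mathcal Q_{p+5k}}|Z^k(J)|+2^{-k}.\tag{14}$$

Also, Lemma 1(c), (11) and (12) show that

$$\operatorname{Var}Z^k(J')\le K4^{-k}\qquad\text{for every interval }J'\subset J\in\mathcal Q_{p+5k}.\tag{15}$$

*Step 3: a Euclidean representation.* Form the vector with the coordinates

$$p^{1/2}2^{k(j)/4}\,\nu_b^{\ge k(j)}(J),\qquad1\le j\le p+5k^*,\quad J\in\mathcal Q_j,$$

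and

$$2^{k/4}\,\nu_b^k(J),\qquad1\le k\le k^*,\quad J\in\mathcal Q_{p+5k}.$$

Let $\Phi_b$ be this vector minus its mean. By (12), and because $\nu_b$ has mass at most 1, the squared norm of the uncentred vector is at most

$$\sum_jp\,2^{2-k(j)/2}+\sum_k2^{2-k/2}\le Kp^2.$$

Theorem 2 thus applies with $A=Kp$. It supplies an event $\Omega_0$ of the required probability, not depending on $T$.

Let $z_{j,J}$ and $z'_{k,J}$ be the multiples of the coordinate vectors for which

$$\langle S,z_{j,J}\rangle=Z^{\ge k(j)}(J),\qquad\langle S,z'_{k,J}\rangle=Z^k(J).$$

Their Euclidean norms are $p^{-1/2}2^{-k(j)/4}$ and $2^{-k/4}$. Put $z_t=\sum_jz_{j,J_j(t)}$, omitting empty intervals. Then $\tilde Z(t)=\langle S,z_t\rangle$.

We have $\|z_t\|\le K$. The intervals $J_j(t)$ are disjoint, so $|\langle\Phi_b,z_t\rangle|\le1$, and therefore $|z_t|\le K$. If $s$ and $t$ lie in the same interval of $\mathcal Q_j$, where $j\ge p$, then the first $j$ terms of $z_s$ and $z_t$ agree. Since $k(i)\ge(i-p)/5$, the norms above and (12) give

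$$|z_t-z_s|\le K2^{-(j-p)/20}.$$

Hence for $\mathcal Z=\{0\}\cup\{z_t-z_s:(s,t)\in T\}$ we have $\log\mathcal N(\mathcal Z,\delta)\le K(p+\log(K/\delta))$ for $\delta<K$, and $\mathcal N=1$ for larger $\delta$. The entropy integral is at most $Kp$. With $\tilde G(t)=\langle\Gamma,z_t\rangle$, (6) becomes

$$E\Big[I(\Omega_0)\max_T|\tilde Z(t)-\tilde Z(s)|\Big]\le K\Big(E\max_T|\tilde G(t)-\tilde G(s)|+p\Big).\tag{16}$$

Next, for each $k$, apply (6) to $0$ and the $2^{p+5k}$ vectors $z'_{k,J}$. By (12) and (15), they satisfy $|z'_{k,J}|\le K2^{-k/4}$ and $\sigma(z'_{k,J})\le K2^{-k}$. With (14) this yields

$$E\Big[I(\Omega_0)\sum_k\sup_t|\rho_k(t)|\Big]\le K\sum_k2^{-k/4}(p+5k)\le Kp.\tag{17}$$

*Step 4: return to $G$.* Take a zero-mean Gaussian family with the joint covariance of all the $Z^k(0,t]$. In this family (13) reads

$$G(t)/q=\tilde G(t)+\sum_kG_k(t),$$

where $G_k$ has the covariance of $\rho_k$. For disjoint intervals $J_1,\dots,J_r$, apply Lemma 1(c) to the vectors $(\nu_b^k(J_i))_{i\le r}$. This gives

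$$\sum_i\operatorname{Var}Z^k(J_i)\le3\bar\mu_k+30\le K2^{p+3k}.\tag{18}$$

Traverse each interval of $\mathcal Q_{p+5k}$ from left to right. Start a new piece whenever the variance of the $Z^k$-measure of the current piece reaches $\delta^2$. This variance is continuous in the endpoints, as $\mu_k$ has no atoms. By (18), the covering number of $G_k$ at radius $\delta$ is at most $K2^{p+5k}(1+\delta^{-2})$.

By (15) the diameter is at most $K2^{-k}$, and $G_k(0)=0$. Dudley's bound gives $E\sup_t|G_k(t)|\le K2^{-k}(p+k)^{1/2}$. Summing over $k$,

$$E\max_T|\tilde G(t)-\tilde G(s)|\le q^{-1}E\max_T|G(t)-G(s)|+Kp.\tag{19}$$

Now (13), (16), (17) and (19) prove (8). ∎

For constants $u=u_N>0$ put $L_N=U/u$ and $G_N=G/u$. By (2), $G_N$ has a continuous version. We shall assume

$$G_N\to_{\mathcal L}L\quad\text{in }C[0,1].\tag{20}$$

This is a condition on the covariance of $L_N$ alone. By Dudley's bound it holds, for example, if the covariances converge pointwise and, for some $\gamma>1$ and $C$ independent of $N$,

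$$E(L_N(t)-L_N(s))^2\le C\big(\log(2/|t-s|)\big)^{-\gamma}.$$

THEOREM 4. *Assume (1), (2), (20) and $0\le c_i\le1$. Suppose that for some integers $q=q_N\ge1$, with $\ell_N=1+\log(\kappa(1+u/q))$,*

$$\ell_Nq/u\to0\qquad\text{and}\qquad\ell_N^2\theta\to0.\tag{21}$$

*Then $L_N\to_{\mathcal L}L$ in $D[0,1]$.*

PROOF. By (20), the covariances converge. A linear combination of values of $L_N$ is a sum of centred block variables bounded by $O(q/u)$. So Theorem 1 gives convergence of the finite-dimensional distributions.

The mean of a seminorm of a Gaussian process is at most $K$ times its median ([9], Chapter 3). Hence (20) implies $\sigma=O(u)$, so that $\ell=O(\ell_N)$. It also implies

$$\lim_{\delta\to0}\limsup_NE\,\omega_\delta(G_N)=0,$$

where $\omega_\delta$ is the modulus of continuity. Apply (8) to a countable dense set of pairs with $|t-s|<\delta$, including those with $t=1$ and $s$ rational. For $\eta>0$ we obtain

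$$P(\omega_\delta(L_N)>\eta)\le K\ell^2\theta+K\eta^{-1}\big(E\,\omega_\delta(G_N)+\ell q/u\big).$$

The result follows from (21) and Theorems 15.1 and 15.5 of [3]. ∎

COROLLARY 1. *Assume (1), (2), (20) and $0\le c_i\le1$. Each of the following implies $L_N\to_{\mathcal L}L$ in $D[0,1]$.*

(a) *$\kappa$ is bounded, and $nu^{-2}\sum_{k\ge\lfloor\varepsilon u\rfloor}\alpha_N(k)\to0$ for every $\varepsilon>0$. For $u=\sqrt n$ this is (3).*

(b) *$u=\sqrt n$, the marginals are continuous but otherwise arbitrary, and for every $\varepsilon>0$*
$$(\log n)^4\sum_{k\ge\varepsilon\sqrt n/\log n}\alpha_N(k)\to0.$$

(c) *$u=\sqrt n$, and the rows are $m$-dependent, $m\ge1$, with $m(1+\log\kappa)=o(\sqrt n)$.*

PROOF. For even $q$, monotonicity of $\alpha$ gives $\theta\le4nq^{-2}\sum_{k\ge q/2}\alpha(k)$.

In (a) the hypothesis forces $u\to\infty$; take $q=2\lfloor\varepsilon u\rfloor$. In (b) take $\kappa=n$ and $q=2\lceil\varepsilon\sqrt n/\log n\rceil$. In both cases $\ell_N^2\theta\to0$ for fixed $\varepsilon$, and $\limsup_N\ell_Nq/u\to0$ as $\varepsilon\to0$. Letting $\varepsilon$ tend to zero slowly gives (21).

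In (c) take $q=m+1$, so that $\theta=0$. ∎

NOTE 3. Condition (3) holds in each of these cases, where $m=m_N\ge1$:

- $\alpha_N(k)=0$ for $k>m$, with $m=o(\sqrt n)$;
- $\alpha_N(k)\le\exp(-k/m)$, with $m=o(\sqrt n/\log n)$;
- $\alpha_N(k)\le(m/k)^a$, with $a>1$ and $m=o(n^{(a-1)/2a})$.

Part (a) also covers variances that grow more slowly than $n$. If $\alpha_N(k)\le Ck^{-a}$ with $a>1$, its mixing condition holds whenever $u/n^{1/(a+1)}\to\infty$. Condition (17) of [17] implies the mixing condition in (b) with a power of $n$ to spare.

NOTE 4. Empirical processes of strongly mixing arrays indexed by functions are treated by Andrews and Pollard [2] and by Scholze and Steland [14], under summability and bracketing conditions. Palm and Nagler [11] compare with the Gaussian process of equal covariance, under $\beta$-mixing and bracketing conditions. For classes of functions of a stationary strongly mixing sequence see [18]. For the cdf of a stationary sequence, the weakest published rate known to us is $\alpha(k)=O(k^{-a})$ with $a>1$ (Rio [13]). When the coefficients have a summable bound, the Gaussian hypothesis reduces to convergence of the covariances:

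COROLLARY 2. *Let $u=\sqrt n$ and $0\le c_i\le1$. Suppose that $H$ and $\kappa$ in (2) do not depend on $N$, that $\alpha_N\le\alpha_*$ with $\sum\alpha_*(k)<\infty$, and that the covariances of $L_N$ converge pointwise. Then $L_N$ converges weakly to a continuous Gaussian process.*

PROOF. Condition (3) is clear. Adding covariances gives

$$E(L_N(t)-L_N(s))^2\le2\sum_{k\ge0}\min\big(\alpha_*(k),\kappa|H(t)-H(s)|\big),$$

which tends to zero with $|t-s|$, uniformly in $N$. By Lemma 1(c) with $q=1$, the variances of increments over disjoint intervals total at most $V=3+30\sum\alpha_*(k)$. As in Step 4, the covering numbers of $G_N$ are at most $2+V/\delta^2$. Dudley's bound gives (20). ∎

THEOREM 5. *Suppose (3) fails. Then along some subsequence of rows there is an array satisfying (1), with uniform marginals, $c_i=1$ and $u=\sqrt n$, for which (20) holds but the finite-dimensional distributions of $L_N$ do not converge to those of $L$.*

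PROOF. Along a subsequence, $\sum_{k\ge\varepsilon\sqrt n}\alpha(k)\ge c$ for some $\varepsilon,c>0$. Let $2^{r_0}$ be the largest power of 2 not exceeding $\varepsilon\sqrt n$; we may assume $r_0\ge1$. Summation by parts gives

$$\sum_{r\ge r_0}2^r\big(\alpha(2^r)-\alpha(2^{r+1})\big)\ge\tfrac12\sum_{r\ge r_0}2^r\alpha(2^r)\ge c/2.$$

So we can choose $0\le p_r\le\alpha(2^r)-\alpha(2^{r+1})$, $r\ge r_0$, with

$$\sum_r2^rp_r=\gamma:=\min(c/2,\ \varepsilon^2/8).$$

A *run* of order $r\ge r_0$ is a set $\{j2^r+1,\dots,(j+1)2^r\}$ contained in $\{1,\dots,n\}$. Make the runs active independently, with probability $p_r$ at order $r$. Give every run and every index an independent uniform label. Let $X_i$ be the label of the largest active run containing $i$, or the label of $i$ if there is none. Each $X_i$ is uniform.

The variables up to $j$ and those from $j+k$ onward share only runs that contain both $j$ and $j+k$. The probability that one of these is active is at most $\sum_{2^r>k}p_r\le\alpha(k)$. Declaring them inactive in the definition of the later variables makes those independent of the earlier ones. This proves (1).

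The covariance of $L_N$ is $v_N(s\wedge t-st)$, where

$$v_N=1+n^{-1}\sum_{i\ne j}P(\text{some active run contains both }i\text{ and }j).$$

Since $\sum p_r\le1$, each of these probabilities lies between half the union bound and the union bound. When $p_r>0$, the number of runs of order $r$ lies between $n2^{-r-1}$ and $n2^{-r}$. Hence $1+\gamma/8\le v_N\le1+\gamma$. Along a further subsequence $v_N\to v>1$, and (20) holds with $L=\sqrt v\,W^0$, where $W^0$ is the Brownian bridge.

The expected number of active runs is at most $n4^{-r_0}\gamma\le\frac12$. Given that none is active, the $X_i$ are independent, and $L_N\to_{\mathcal L}W^0$. If the finite-dimensional distributions converged to those of $L$, the law of $\sqrt v\,W^0$ would therefore dominate half the law of $W^0$. This is impossible, since the two processes have different quadratic variations. ∎

NOTE 5. Bounded weights of both signs can be handled by applying Theorem 3 to the positive and negative weights separately. Theorem 4 then holds if (20) is supplemented by tightness in $C[0,1]$ of the Gaussian counterparts of the two parts. We do not prove that (20) is necessary for the convergence of an individual array, nor that the factor $(\log n)^4$ in Corollary 1(b) is best possible.

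EXAMPLE 1. Let $\xi_i$, $i\in\mathbb Z$, be independent standard normal rv's, with cdf $F$ and density $f$. Consider residuals from a moving mean,

$$\zeta_i=(1+1/m)^{-1/2}\Big(\xi_i-m^{-1}\sum_{j=1}^m\xi_{i-j}\Big),\qquad X_i=F(\zeta_i),$$

where $m\to\infty$ and $m=o(\sqrt n)$. Take $c_i=1$ and $u=\sqrt n$. Then $\sum_k\alpha_N(k)\to\infty$, and $L_N$ converges weakly to the Gaussian process with covariance

$$s\wedge t-st-f(F^{-1}s)f(F^{-1}t).$$

PROOF. The correlation of the $\zeta_i$ at lag $k$ is $-k/(m^2+m)$ for $1\le k\le m$, and zero beyond. These correlations sum to $-\frac12$, and their squares sum to $O(1/m)$. The Hermite expansion gives the limiting covariance.

The maximal correlation of a normal pair is the absolute value of its correlation. Hence $E(L_N(t)-L_N(s))^2\le2|t-s|$, which gives (20). Corollary 1(a) applies.

Finally, for $k\le m/2$, the sums of $m$ consecutive $\zeta_i$ on the two sides of a gap $k$ have correlation bounded away from zero. So $\alpha_N(k)$ is bounded below for these $k$. ∎

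EXAMPLE 2. The factor $\log\kappa$ in Corollary 1(c) cannot be replaced by one of smaller order. Let $m$ and $\kappa$ be integers such that $m\kappa$ divides $n$, and suppose

$$\kappa\le n^{1/4},\qquad\varepsilon=m/\sqrt n\to0,\qquad\Lambda=\varepsilon\log\kappa\to\infty.$$

Then there is an $m$-dependent array with densities at most $\kappa$ such that, for $c_i=1$ and $u=\sqrt n$,

$$E\sup_t|G_N(t)|\to0\qquad\text{but}\qquad P\big(\sup_tL_N(t)\ge\tfrac12\big)\to1.$$

PROOF. Divide $[0,1]$ into $\kappa$ equal intervals. Assign to each $B'=n/(m\kappa)$ blocks of length $m$, all blocks being independent. Put $r=\lceil1/\varepsilon\rceil$ and $\lambda=r/\Lambda^2$. For large $N$ we have $B'\ge r$ and $\lambda/B'\le\frac12$.

With probability $\lambda/B'$ a block is *tied*: all its variables equal one uniform point of its interval. Otherwise they are independent and uniform on that interval.

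Then $G_N$ consists of $\kappa$ independent Brownian bridges, each with variance factor at most $1/\kappa+\lambda\varepsilon^2$. Since $(1/\kappa+\lambda\varepsilon^2)\log\kappa\to0$, we get $E\sup|G_N|\to0$.

For one interval, consider the event that exactly $r$ of its blocks are tied, that all $r$ fall in its left half, and that at least half of its other variables do so too. This event has probability at least

$$\tfrac12\Big(\frac\lambda{2r}\Big)^r\exp(-2\lambda)=\kappa^{-o(1)},$$

because $r\le2\Lambda^{-1}\log\kappa$. The intervals are independent, so with probability tending to 1 the event occurs for one of them. At the midpoint of that interval, $L_N\ge r\varepsilon/2\ge\frac12$. ∎
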